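# Random Walk Initialization for Strongly Driven Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a critically scaled feedforward network of width $N$, the log-norm of the error gradient performs a random walk with variance of order $1/N$ per layer. This is usually attributed to the independence of the layers. We prove that the same walk occurs in a nonlinear recurrent network with a single Gaussian weight matrix $W$. The network has $N$ tanh units, each driven by independent Gaussian white noise whose strength exceeds an absolute constant. It starts from its mean-field distribution, and its gain $g$ lies within $O(1/N)$ of the critical value. Conditionally on $W$, and over horizons proportional to $N$, the log-norm of a propagated perturbation converges to a Brownian motion. The drift and variance are those of the feedforward network with $g^2$ replaced by $g^2(1+L(W)/N)$, where $L(W)$ is an explicit, asymptotically Gaussian statistic. The same drift gives the infinite-time Lyapunov exponent up to $o(1/N)$. Cancelling it yields a Random Walk Initialization for these recurrent networks.

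## 1 Introduction

Errors passed backward through many layers, or many time steps, tend to shrink or grow exponentially (Hochreiter, 1991; Bengio et al., 1994). Sussillo & Abbott (2014) observed that the problem is mild in a feedforward network (FFN). The log-norm of the error performs a random walk with variance of order $1/N$ per layer, and a suitable gain removes the drift. Gradients then survive for about $N$ layers.

They contrasted this with a recurrent network (RNN), which reuses one matrix. For linear RNNs the contrast is real. The spectral radius of a normalized Gaussian matrix exceeds one by about $\sqrt{\ln N/(4N)}$ (Rider & Sinclair, 2014), and the infinite-width description fails after about $\sqrt N$ steps (Seleznova, 2026).

A nonlinear RNN that receives input lies between these cases. Its Jacobian changes at every step, but the changes are generated by the same fixed matrix. After $N$ steps the states and inputs determine that matrix completely, so no independent weights remain to drive a walk.

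For independent layers, the walk has been analyzed for ReLU units (Hanin & Nica, 2020), leaky ReLU units (Kogler et al., 2026) and smooth units (Caesar, 2026). For driven RNNs, mean-field theory predicts the critical gain (Molgedey et al., 1992), and initialization schemes have been designed by treating the weights as untied (Chen et al., 2018). Infinite-width limits with tied weights are rigorous for a fixed number of steps (Yang, 2019; Alemohammad et al., 2021). Lyapunov spectra of random RNNs have been calculated at leading order in $N$ (Clark, 2026; Wang & Dai, 2026). These approaches do not resolve the terms of order $1/N$ that decide the fate of a tied network after $N$ steps.

Here we find those terms for a strongly driven tanh RNN near its critical gain. Tying the weights leaves the variance of the walk unchanged, and acts on the drift as a small, computable change of gain. The proof combines a calculation over $O(\ln N)$ steps with a spectral gap, which extends that calculation to all later times.

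## 2 Analysis and Proposed Initialization

### 2.1 The Magnitude of the Error Gradient in Driven RNNs

We study the network
$$a_{t+1}=gW\tanh(a_t)+\sigma\xi_{t+1}. \tag{1}$$
The $N\times N$ matrix $W$ has independent $\mathcal N(0,1/N)$ entries, and the inputs $\xi_t$ are independent standard Gaussian vectors. The *corresponding FFN* draws a new $W$ at every step.

Let $J_t=\partial a_t/\partial a_0$, let $u_0$ be an independent standard Gaussian vector, and put
$$u_t=J_tu_0,\qquad Z_t=|u_t|^2/N .$$
Back-propagation sends an error $\delta_t$ to $\delta_0=J_t^{\top}\delta_t$. If $\delta_t$ is an independent standard Gaussian vector, then $|\delta_0|^2/N$ and $Z_t$ have the same law given $J_t$.

The mean-field critical point is a solution $(g_c,q)$ of
$$q=g_c^2r+\sigma^2,\qquad g_c^2\,\mathbb E\,\mathrm{sech}^4a=1,\qquad\text{where } a\sim\mathcal N(0,q),\quad r=\mathbb E\tanh^2a .$$
A solution exists for each $\sigma>0$ by continuity in $q$, and we fix one. As $\sigma\to\infty$, we have $q\sim\sigma^2$ and $g_c^2/\sigma\to\frac34\sqrt{2\pi}\in(1,2)$. The entries of $a_0$ are independent $\mathcal N(0,q)$, and we write
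$$g^2=g_c^2(1+c/N).$$

The constants of the walk are Gaussian integrals. With $u\sim\mathcal N(0,1)$ independent of $a$, put
$$A=r^{-1}\tanh^2a,\qquad B=g_c^2u^2\,\mathrm{sech}^4a,\qquad \mu=g_c\,\mathbb E\,\mathrm{sech}^2a .$$
When the variance of $a$ is changed to $q+g_c^2rs$, expand
$$\mathbb EA=1+\kappa s+\tfrac12\kappa_2s^2+\cdots,\qquad \mathbb EB=1+\beta s+\tfrac12\beta_2s^2+\cdots .$$
Cauchy–Schwarz gives $0<\mu<1$. The inequality $a\,\mathrm{sech}^2a<\tanh a$ for $a>0$ gives $0<\kappa<1$. Define
$$\nu=\frac{\beta}{1-\kappa},\qquad \gamma=1+\nu,\qquad b=\operatorname{Var}(B+\nu A),$$
$$\alpha=-\frac{\operatorname{Var}B}{2}+\frac{(\beta_2-\beta^2+\nu\kappa_2)\operatorname{Var}A+4\beta\,\mathbb E(AB)}{2(1-\kappa^2)} .$$
The weights enter through
$$L(W)=(1-\mu^2)^2\sum_{1\le k\le\ln N}\mu^{2k-2}\left(\|W^k\|_F^2-N\right). \tag{2}$$

**Theorem 1.** *There is an absolute constant $\sigma_0$ such that the following holds for every fixed $\sigma\ge\sigma_0$, as $N\to\infty$. Let $c$ be a function of $N$ and $W$ that is bounded in probability, and put*
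$$\Lambda=\alpha+\gamma\,\big(c+L(W)\big).$$

*(a) Given $W$, the linearly interpolated process $\tau\mapsto\ln Z_{\tau N}$ is asymptotically distributed as $\Lambda\tau+\sqrt b\,\mathcal B_\tau$, with $\mathcal B$ a standard Brownian motion. That is, for every $\tau_0$, the Prokhorov distance between these laws on $C[0,\tau_0]$ tends to zero in probability.*

*(b) The exponent $\lambda(W)=\lim_{t\to\infty}t^{-1}\ln\|J_t\|$ exists almost surely, and $2N\lambda(W)-\Lambda\to0$ in probability.*

*(c) $L(W)$ converges in law to $\mathcal N\big(0,\,2/(1-\mu^4)\big)$.*

### 2.2 Calculation of the Feedforward Walk

In this subsection and the next, $\sigma>0$ is arbitrary. Put $\eta=N^{-1/2}$. We write $X=O_\prec(\eta^k)$ if, for all $\epsilon,K>0$, we have $\mathbb P(|X|>N^\epsilon\eta^k)\le N^{-K}$ for large $N$, uniformly in any indices.

Over $O(\ln N)$ steps, the bound $|u_{t+1}|\le g\|W\||u_t|$ makes all moments polynomially bounded. Thus $O_\prec$ estimates pass to expectations and conditional expectations. When taking expectations of logarithmic increments, we cut them off at $\pm1$. This changes nothing outside a negligible event.

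Define a map on rows by
$$f(x,u,\xi)=\big(r^{-1/2}\tanh a,\ g_cu\,\mathrm{sech}^2a\big),\qquad a=g_c\sqrt r\,x+\sigma\xi .$$
The network and its linearization become an iteration on $N\times2$ matrices,
$$Y_t=f(X_t,\xi_t),\qquad X_{t+1}=\sqrt{1+c/N}\;WY_t . \tag{3}$$
Here $X_0$ is standard Gaussian, and the second column of $X_t$ is $u_t$. Write $\langle X,Y\rangle=X^\top Y/N$.

The map $f$ is odd, and its mean derivative in $(x,u)$ is $\mu I$. Put $\Phi(S)=\mathbb Ef^\top f-I$ for $(x,u)\sim\mathcal N(0,I+S)$. Then $\Phi(0)=0$, and Gaussian integration by parts gives the derivative at zero:
$$\Phi':(S_{11},S_{12},S_{22})\mapsto(\kappa S_{11},\ \kappa S_{12},\ S_{22}+\beta S_{11}).$$

Caesar (2026) calculates the drift and variance of the feedforward walk. We derive the form needed here.

**Proposition 2.** *In the corresponding FFN with fixed $c$, the process $\ln Z_{\tau N}$ converges to $(\alpha+\gamma c)\tau+\sqrt b\,\mathcal B_\tau$. If $t\to\infty$ and $t=O(\ln N)$, then for each positive integer $p$,*
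$$\mathbb EZ_t^p=1+\frac tN\Big(p(\alpha+\gamma c)+\tfrac12p^2b+o(1)\Big).$$

*Proof.* Write the entries of $\langle Y_t,Y_t\rangle$ as $1+s_t$, $w_te^{n_t/2}$ and $e^{n_t}$. Divide the second column of $X_{t+1}$ by $e^{n_t/2}$. Given the past, the rows are then independent Gaussians with covariance $(1+c/N)\left(\begin{smallmatrix}1+s_t&w_t\\w_t&1\end{smallmatrix}\right)$. While $s_t,w_t=O_\prec(\eta)$, Taylor expansion gives
$$(s_{t+1},\,w_{t+1},\,n_{t+1}-n_t)=(\kappa s_t,\,\kappa w_t,\,\beta s_t)+\zeta_{t+1}+O_\prec(\eta^2).$$
The $\zeta_t$ are independent averages of $N$ copies of $(A-1,f_1f_2,B-1)$. Since $\kappa<1$, induction keeps $s_t,w_t=O_\prec(\eta)$ for $t\le N^2$.

Expanding one order further, the increment of $n_t+\nu s_t$ has conditional mean
$$\frac{\gamma c}N-\frac{\operatorname{Var}B}{2N}+\tfrac12(\beta_2-\beta^2+\nu\kappa_2)s_t^2+2\beta w_t^2+O_\prec(\eta^3).$$
Its centered part is $\zeta^{(3)}_{t+1}+\nu\zeta^{(1)}_{t+1}$, of variance $b/N$, plus a martingale difference of size $O_\prec(\eta^2)$.

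Up to $O_\prec(\eta^2)$, the sequences $s_t$ and $w_t$ are stable autoregressions. The means and time averages of $Ns_t^2$ and $Nw_t^2$ therefore converge to $\operatorname{Var}A/(1-\kappa^2)$ and $\mathbb E(AB)/(1-\kappa^2)$. Also $\ln Z_{t+1}=n_t+\ln((1+c/N)\chi_N^2/N)$. The functional central limit theorem proves the first claim. Expanding $e^{p\ln Z_t}$ to second order proves the second. ∎

### 2.3 Calculation of the Effective Gain

From now on the weights are tied, and $\mathbb E_W$ denotes expectation given $W$.

**Proposition 3.** *Fix $c$ and a positive integer $p$. For $t=O(\ln N)$, we have $Z_t=1+O_\prec(\eta)$, and $X_t$ is entrywise within $O_\prec(\eta)$ of a standard Gaussian matrix. If also $t\to\infty$, then*
$$\mathbb E_WZ_t^p=1+\frac tN\Big(p\Lambda+\tfrac12p^2b+o(1)\Big) \tag{4}$$
*in probability. Moreover, Theorem 1(c) holds.*

*Proof.* A *run* is iteration (3) for $O(\ln N)$ steps. It uses either $f$, or the identity map $(x,u,\xi)\mapsto(x,u)$ with $c=0$. For the identity map, $\mu$ is replaced by $1$, $\Phi'$ is the identity, and $\mathbb E_WZ_k=\|W^k\|_F^2/N$.

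Perform two runs in succession, with the same $W$ and independent initial states and inputs. Index their steps chronologically by $j$. The index $j\pm l$ always refers to the same run as $j$, and $\mu_j$ is the value of $\mu$ for that run.

*Step 1: conditioning.* We use the Gaussian conditioning of Bolthausen (2014) and Bayati & Montanari (2011). Orthonormalize the matrices to which $W$ is applied:
$$Y_j=Q_jR_j+\sum_{i<j}Q_iC_{ij},\qquad\langle Q_i,Q_j\rangle=\delta_{ij}I,\qquad R_j\succeq0 .$$
Put $G_{j+1}=WQ_j$, and put $G_j=X_j$ at the start of a run. Each $Q_j$ is determined by the past and is orthogonal to all directions on which $W$ has been evaluated. Hence the blocks $(G_j,\xi_j)$ are independent standard Gaussians, and
$$X_{j+1}=\sqrt{1+c/N}\,(G_{j+1}R_j+M_j),\qquad M_j=\sum_{i<j}G_{i+1}C_{ij}.$$

*Step 2: first order.* Put $Y_j^\circ=f(G_j,\xi_j)$ and $S_j=\langle Y_j,Y_j\rangle-I$. Suppose that all $S$ and $C$ up to step $j$ are $O_\prec(\eta)$. Then $R_j=I+S_j/2+O_\prec(\eta^2)$, and the entries of $Q_j-Y_j^\circ$, $M_j$ and $X_{j+1}-G_{j+1}$ are $O_\prec(\eta)$.

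Expand $f$ about $G_{j+1}$. Given the past, the rows are independent, so each average of first-order terms equals its conditional mean up to $O_\prec(\eta^2)$. The same holds for $\langle Q_i-Y_i^\circ,Y_{j+1}^\circ\rangle$, whose conditional mean is zero. By parity, only $M_j$ contributes at first order to the mean of $f$, and only $R_j$ to the mean of $f^\top f$. Since $\langle Q_i,G_k\rangle=\mu_i\delta_{ik}I+O_\prec(\eta)$, we obtain
$$\begin{aligned}S_{j+1}&=\Phi'(S_j)+\big(\langle Y^\circ_{j+1},Y^\circ_{j+1}\rangle-I\big)+O_\prec(\eta^2),\\ C_{i,j+1}&=\mu_i\mu_jC_{i-1,j}+\langle Y_i^\circ,Y_{j+1}^\circ\rangle+O_\prec(\eta^2).\end{aligned}\tag{5}$$
Terms that refer to a step before the start of a run are omitted.

The powers of $\Phi'$ are bounded and $\mu_j\le1$, so errors in (5) accumulate only by powers of $\ln N$. Stopping when some $S$ or $C$ first exceeds $N^\epsilon\eta$ therefore closes the induction. This proves the first assertions.

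For a run of length $t$, define symmetric matrices $D_j$ by $\operatorname{tr}(D_jS)=p\,[(\Phi')^{t-1-j}S]_{22}$, for $0\le j<t$. Then $Z_t^p=1+\ell+O_\prec(\eta^2)$, where
$$\ell=\sum_{j<t}\operatorname{tr}\big[D_j(\langle Y_j^\circ,Y_j^\circ\rangle-I)\big]+p\big(\langle G_t,G_t\rangle_{22}-1\big).$$
The trace of $D_j$ is $p(\gamma-\nu\kappa^{t-1-j})$ for $f$, and $p$ for the identity map.

*Step 3: the first effect of tying.* Let $\phi$ be a smooth even function of a row and its input, with derivatives of polynomial growth. Write $\bar\phi(\Sigma,m)$ for its mean when the row is $\mathcal N(m,\Sigma)$. Evenness and the heat equation give
$$\bar\phi(\Sigma,m)=\bar\phi(\Sigma+m^\top m,0)+O(|m|^4).$$
Average this over the rows of $X_{j+1}$. Up to $O_\prec(\eta^4)$, the result is the mean of $\phi$ for a centered row with covariance $(1+c/N)(R_j^2+\langle M_j,M_j\rangle)$. Moreover,
$$R_j^2+\langle M_j,M_j\rangle=I+S_j+\Theta_j,\qquad\Theta_j=\sum_{i,k<j}C_{ij}^\top\Delta_{ik}C_{kj}=O_\prec(\eta^3),$$
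where $\Delta_{ik}=\langle G_{i+1},G_{k+1}\rangle-\delta_{ik}I$. By evenness again, the conditional covariance of $S_{j+1}$ differs from its feedforward value by $O_\prec(\eta^4)$. Its third conditional cumulants are $O_\prec(\eta^4)$.

For a cubic polynomial $U$, let $\mathcal TU$ be the cubic Taylor polynomial at zero of the feedforward expectation $S\mapsto\mathbb E[U(S_{j+1})\mid S_j=S]$. For coefficients bounded by a power of $\ln N$, we have shown that
$$\mathbb E[U(S_{j+1})\mid\text{past}]=(\mathcal TU)(S_j+\Theta_j)+O_\prec(\eta^4).$$
Up to $O(1/N)$, $\mathcal T$ is composition with $\Phi$, truncated at degree three. That operator has eigenvalues in $[0,1]$, so $\|\mathcal T^k\|$ is at most a power of $\ln N$ for $k=O(\ln N)$.

Apply the same expansion with $\phi=u^2$ at the last step, and telescope backward through the second run. The polynomial at step $j$ has gradient $D_j+O_\prec(\eta^2)$ at zero. Hence
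$$\mathbb E[Z_t^p\mid\text{first run}]=\mathbb E_{\rm FFN}Z_t^p+\mathbb E[\mathcal C\mid\text{first run}]+O_\prec(\eta^4),\qquad\mathcal C=\sum_{j\in\text{second run}}\operatorname{tr}(D_j\Theta_j). \tag{6}$$

*Step 4: means and covariances.* By (5), within the error in (6) we may replace $C_{ij}$ by
$$C^\circ_{ij}=\sum_{l\ge0}(\mu_i\mu_j)^l\langle Y^\circ_{i-l},Y^\circ_{j-l}\rangle .$$
Then $\mathcal C$ is a sum of products of three centered averages over $N$ i.i.d. rows. Each product has mean $O(N^{-2})$, so
$$\mathbb EZ_t^p=\mathbb E_{\rm FFN}Z_t^p+O_\prec(N^{-2}). \tag{7}$$

Let $F=Z_t^p$, and mark the corresponding quantities for the first run by primes. Equation (6) gives $\operatorname{Cov}(F,F')=\mathbb E(\mathcal C\ell')+O_\prec(\eta^5)$. A product of four centered averages obeys Wick's formula up to $O(N^{-3})$.

Each term of $\ell'$ involves a single block $(G,\xi)$. It is therefore uncorrelated with every $C^\circ_{ij}$, and with $\Delta_{ik}$ for $i\ne k$. For time $i$ of the first run and time $j$ of the second, the remaining factors are
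$$\mathbb E\big[C^\circ_{ij}D_jC_{ij}^{\circ\top}\big]=\frac{\operatorname{tr}D_j}{N}\sum_{l=0}^{\min(i,j)}(\mu\mu')^{2l}\,I,\qquad\mathbb E[\ell'\operatorname{tr}\Delta_{ii}]=\frac2N\operatorname{tr}D_i' .$$
The second identity uses $\operatorname{Cov}(\phi,x^2+u^2)=2\,\partial_s\bar\phi((1+s)I,0)|_{s=0}$. The runs are independent given $W$, so
$$N^2\operatorname{Cov}(\mathbb E_WF,\mathbb E_WF')=2\sum_{l\ge0}v_lv_l'+O_\prec(\eta),\qquad v_l=\mu^{2l}\sum_{j=l}^{t-1}\operatorname{tr}D_j . \tag{8}$$

For a tanh run, $v/t\to p\gamma(\mu^{2l})_{l\ge0}$ in $\ell^2$. For $\|W^k\|_F^2/N$, we have $v_l=(k-l)_+$. By linearity, the sequence attached to $L(W)/N$ tends to $(\mu^{2l})_{l\ge0}$. Thus
$$\operatorname{Var}\Big(\frac Nt\,\mathbb E_WZ_t^p-p\gamma L(W)\Big)\to0,\qquad\operatorname{Var}L(W)\to\frac2{1-\mu^4}.$$
Equation (7) gives $\mathbb EL(W)\to0$. Together with Proposition 2, it also identifies the mean in (4), which proves (4).

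Finally, centered traces of finitely many fixed words in $W,W^\top$ are asymptotically jointly Gaussian (Redelmeier, 2014). By (8), the terms of (2) with $k>K$ have limiting variance that tends to zero as $K\to\infty$. This proves Theorem 1(c). ∎

To let the gain depend on $W$, we need uniformity in $c$. Fix $\delta=1/100$, and let $T$ be the least odd integer above $200\ln N$.

**Lemma 4.** *For each $K$, there are sets of matrices $W$ with probability tending to one on which the following hold uniformly in $|c|\le K$. Equation (4) holds for $t=T,2T$ and $p\le4$, and*
$$\max_{t\le2T}\mathbb E_W(Z_t-1)^4\le N^{-2+\delta/2},\qquad\mathbb P_W\big(\|W\tanh a_{T-1}\|_\infty>5\sqrt{\ln N}\big)\le N^{-4}. \tag{9}$$

*Proof.* Relative to $c=0$, the path $(a_0,\dots,a_t)$ has density
$$\exp\sum_{j=1}^t\Big(\xi_j\cdot k_j-\tfrac12|k_j|^2\Big),\qquad k_j=\frac{g-g_c}{\sigma}W\tanh a_{j-1}.$$
If $\|W\|\le3$, then $\sum_j|k_j|^2=O(t/N)$. The density is therefore bounded in $L^2$, and (9) follows from Proposition 3 at $c=0$ by Cauchy–Schwarz.

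As a function of the path, $Z_t$ depends on $c$ only through the factor $(1+c/N)^t$. Expanding the density shows that $\mathbb E_WZ_t^p$ is a quadratic polynomial in $c$, up to $O((t/N)^{3/2})$. Hence (4) at $c=-1,0,1$ implies (4) uniformly. ∎

### 2.4 Loss of Memory under Strong Drive

Call $W$ *regular* if
$$\|W\|\le3,\quad\|W^{-1}\|\le N^2,\quad\max_{ij}|W_{ij}|\le N^{-1/3},\quad\big\|(W_{ij}^2-1/N)_{ij}\big\|\le N^{-1/3},$$
and every column has squared norm at least $1/400$ on every set of at least $N/2$ rows. Standard estimates show that $W$ is regular with probability tending to one.

Fix a regular $W$. In this subsection $C$ denotes an absolute constant. We take $\sigma$ large and then $N$ large, so that $\sigma\le g^2\le2\sigma$. Put $\varepsilon=g/\sigma\le2/g$.

Split each input as $\xi_t=\xi_t'+\xi_t''$, with independent $\mathcal N(0,I/2)$ parts. Put $x_t=a_t/\sigma$ and $y_t=x_t-\xi_t''$. Then $z_t=(y_t,u_t)$ is a Markov chain with step
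$$x=y+\xi'',\qquad m^+=\varepsilon W\tanh(\sigma x),\qquad y^+=m^++\xi',\qquad u^+=W(d_iu_i)_i,$$
where $d_i=g\,\mathrm{sech}^2(\sigma x_i)$. Denote its transition operator by $P$. Given $y$, the density of $x_i$ is bounded, so
$$\mathbb E[d_i^k\mid y]\le Cg^{k-2}\qquad(k\ge1). \tag{10}$$

The component $y_t$ is itself a Markov chain. Since $m^+$ is bounded, this chain is uniformly ergodic. Its stationary law $\pi$ has a positive density.

**Lemma 5.** *On functions of $y$, $\|P-\pi\|_{L^2(\pi)}\le C/g$. If $|\phi|\le1$, then $|P^{k+1}\phi-\pi\phi|\le\sqrt N(C/g)^k$ everywhere.*

*Proof.* We use a discrete analogue of the Bakry–Émery gradient estimate. Put $\bar\phi(m)=\mathbb E\phi(m+\xi')$ and $\Gamma\phi(m)=\operatorname{Var}\phi(m+\xi')$.

Let $w_i$ be the columns of $W$, and let $|s_i|\le2\varepsilon$. The likelihood ratios for shifting $\xi'$ by $s_iw_i$ have covariance matrix $(e^{2s_is_jw_i\cdot w_j}-1)_{ij}$. The operator norm is submultiplicative under entrywise products, so this matrix has norm at most $\vartheta=e^{72\varepsilon^2}-1$. Bessel's inequality gives
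$$\sum_i|\bar\phi(m+s_iw_i)-\bar\phi(m)|^2\le\vartheta\,\Gamma\phi(m).$$
By Efron–Stein, $\operatorname{Var}\bar\phi(m^+)\le\vartheta\,\mathbb E\Gamma\phi(m^+)$ whenever $x$ has independent coordinates. Taking $x=m+\xi'+\xi''$ and $x=y+\xi''$, respectively, gives
$$\Gamma(P\phi)(m)\le\vartheta\,\mathbb E[\Gamma\phi(m^+)\mid m],\qquad\operatorname{Var}_\pi\phi-\operatorname{Var}_\pi P\phi\le(1+\vartheta)\,\mathbb E_\pi\Gamma\phi(m^+).$$
Apply the second inequality to $P^k\phi$ and sum over $k\ge1$, using the first. This yields $\operatorname{Var}_\pi P\phi\le C\vartheta\operatorname{Var}_\pi\phi$.

If $|\phi|\le1$, then $\Gamma(P^k\phi)\le\vartheta^k$ everywhere. The last claim follows from the general bound $|\nabla\bar\phi|^2\le2\Gamma\phi$ and from $|m^+|\le3\varepsilon\sqrt N$. ∎

Let $\mathcal F_p$ be the space of functions $F(y,u)$ that are homogeneous polynomials of degree $2p$ in $u$ and have finite norm $\|F\|=\sup|F|/Z^p$. Here $Z=|u|^2/N$.

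**Proposition 6.** *For $1\le p\le4$, there are a real number $\rho_p\neq0$ and a rank-one operator $\Pi_p$ on $\mathcal F_p$, with $P\Pi_p=\rho_p\Pi_p$, such that*
$$\|P^k-\rho_p^k\Pi_p\|\le N^5\theta^k\quad(k\ge0),\qquad\theta=Cg^{-1/4}.$$

*Proof.* Put $n=2p$. For $I\in[N]^n$, let $|I|$ be its number of distinct entries, and put $d_I=\prod_ld_{I_l}$. Let $\Omega$ be the diagonal operator with entries $g^{p-|I|}$. Write $F=\Omega K(y)\cdot u^{\otimes n}$, with $K(y)$ a symmetric tensor. Then $P$ acts on $K$ as $\mathcal L=\mathcal A\hat W$, where
$$\hat W=\Omega(W^\top)^{\otimes n}\Omega,\qquad(\mathcal AK)_I(y)=g^{2|I|-n}\,\mathbb E[d_IK_I(y^+)\mid y].$$

*Step 1: the derivative factors.* Resample the coordinates of $x$ that appear in $I$. The new vector is independent of $d_I$ given $y$, and $m^+$ moves by at most $6\varepsilon\sqrt n$. Cauchy–Schwarz with the Gaussian likelihood ratio gives
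$$\big|\mathbb E[d_I\phi(y^+)\mid y]-\mathbb E[d_I\mid y]\,P\phi\big|\le C\varepsilon\,\mathbb E[d_I\mid y]\,\big(P(\phi^2)\big)^{1/2}. \tag{11}$$
With (10), this implies $|\mathcal AK|^2\le C\,P(|K|^2)$ pointwise, in the Euclidean tensor norm.

*Step 2: the weights.* Let $e$ be the normalized indicator of the tuples in which each value that occurs does so exactly twice. We claim that, on symmetric tensors,
$$\|\hat W-ee^\top\|\le C/g. \tag{12}$$

Split $\hat W$ into blocks according to the equality patterns $\mathfrak p,\mathfrak q$ of its input index $J$ and output index $I$. These patterns are partitions of $[n]$. The block has entries $g^{n-|\mathfrak p|-|\mathfrak q|}\prod_lW_{J_lI_l}$. If $|\mathfrak p|+|\mathfrak q|>n$, its norm is at most $3^n/g$.

Otherwise, form the bipartite multigraph whose vertices are the parts of $\mathfrak p$ and $\mathfrak q$, and whose edges are the $n$ slots. We bound the block by factoring along this graph, in the spirit of Mingo & Speicher (2012).

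Suppose that three distinct slots, say $1,2,3$, satisfy $J_1=J_2$ and $I_1=I_3$. Apart from its power of $g$, the block is then a submatrix of the matrix on $[N]^{n-1}$ with entries $W_{J_2I_3}\prod_{l\ge2}W_{J_lI_l}$. That matrix applies $W^\top$ in slot 3, multiplies entrywise by $W_{J_2I_3}$, and applies $W^\top$ in the other slots. Its norm is at most $3^{n-1}N^{-1/3}$, so the block is $o(1)$.

If no such slots exist, every component of the graph is a simple star or an isolated double edge. The number of vertices is then $n$ plus the number of stars, so there are no stars. Thus $\mathfrak p=\mathfrak q$ is a pairing. The block is a submatrix of the $p$-th tensor power of $(W_{ji}^2)_{ij}$, so it is within $o(1)$ of the projection onto constants. Summing over pairings proves (12).

*Step 3: a gap in $L^2(\pi)$.* Put $\omega(y)=\sum_Ie_I^2\,\mathbb E[d_I\mid y]$. By (10), $\omega\le C$, and
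$$\omega=\Big(N^{-1}\sum_i\mathbb E[d_i^2\mid y]\Big)^p+o(1).$$
At least half the coordinates of $m^+$ always lie in $[-1,1]$. At those coordinates the next $d_i^2$ has mean at least $1/C$. Jensen's inequality therefore gives $\pi\omega\ge1/C$.

By (11) and Lemma 5, the scalar operator $\phi\mapsto e\cdot\mathcal A(\phi e)$ is within $C/g$ of $\phi\mapsto\omega\,\pi\phi$. By (12), $\mathcal L^2$ is therefore within $C/g$ of
$$K\mapsto\mathcal A(\omega e)\;\pi(e\cdot K).$$
This rank-one operator has norm at most $C$ and trace $(\pi\omega)^2+O(1/g)\ge1/C$.

For large $g$, perturbation of the resolvent gives a rank-one spectral projection $\Pi$ of $\mathcal L^2$, with $\|\Pi\|\le C$ and $\|\mathcal L^2(1-\Pi)\|\le C/g$. It commutes with $\mathcal L$. Hence $\mathcal L\Pi=\rho\Pi$ for a real $\rho$ with $1/C\le|\rho|\le C$.

*Step 4: arbitrary initial states.* Suppose that $\sup|K|\le1$, and put $K_k=\mathcal L^k(\mathcal L-\rho)K$. Then $\sup|K_k|\le C^{k+1}$ and $\pi|K_k|^2\le Cg(C/g)^k$. Steps 1 and 2 and Lemma 5 give
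$$|K_{k+j}|^2\le C^jP^j(|K_k|^2)\le C^j\Big(\pi|K_k|^2+\sqrt N\,(C/g)^{j-1}C^{2k+2}\Big).$$
Taking $j\in\{k,k+1\}$ shows that $\sup|K_k|\le\sqrt N(Cg^{-1/4})^k$ for every $k$.

Consequently $\rho^{-k}\mathcal L^kK$ converges uniformly, at a geometric rate. Its limit equals $\Pi K$ almost everywhere. The limit satisfies the eigenvalue equation everywhere, so it is determined by its almost-everywhere values. It therefore defines a rank-one operator. By polarization, passing between tensor norms and $\|F\|$ costs a factor $N^p$ times a constant depending on $g$. This proves the proposition. ∎

## 3 Results for Long Sequences

Both $c$ and $L(W)$ are bounded in probability. By passing to subsequences, it suffices to treat deterministic sequences of regular matrices and gains that satisfy Lemma 4, along which $\Lambda$ converges. All expectations below are conditional on $W$. We take $\sigma$ large enough that $\theta\le1/e$.

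### 3.1 Horizons Proportional to the Width

Put $H_p=\Pi_pZ^p$. Comparing Proposition 6 with (4) at times $T$ and $2T$, and recalling that $T$ is odd, gives
$$\rho_p=1+\frac{p\Lambda+p^2b/2+o(1)}N,\qquad\mathbb EH_p(z_0)\to1. \tag{13}$$
In particular, $H_p$ spans the range of $\Pi_p$. The processes $\rho_p^{-t}H_p(z_t)$ are exact martingales. We next show that $H_p$ can be replaced by $Z^p$.

Put $\Psi(z)=\mathbb E_z(Z_T-Z_0)^4$, where $\mathbb E_z$ starts the chain at $z$. Then $\Psi\in\mathcal F_4$, and Proposition 6 gives $\|\Psi\|\le N^6$. Write $\Pi_4\Psi=\psi H_4$. Evaluating $\mathbb E\Psi(z_T)$ by (9) shows that $|\psi|\le N^{-2+\delta}$. Hence, for every $z$ and $T\le t\le\tau_0N$,
$$\mathbb E_z\Psi(z_t)\le O(N^{-2+\delta})\,|H_4(z)|+N^{-100}Z^4. \tag{14}$$
Also $\|H_p-\rho_p^{-T}P^TZ^p\|\le N^{-100}$, so Hölder's inequality gives
$$|H_p-Z^p|\le C\big(\Psi^{1/4}Z^{p-1}+\Psi^{p/4}\big)+O(T/N)\,Z^p. \tag{15}$$

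**Lemma 7.** *Start the chain from any laws with $\mathbb E(Z_0-1)^4\to0$ and $\mathbb E\Psi(z_0)\to0$. Omit the times $0<t<T$. Then $Z_{\tau N}$ converges in law, uniformly on compact intervals, to $\exp(\Lambda\tau+\sqrt b\,\mathcal B_\tau)$.*

*Proof.* By (15), $H_4(z_0)\to1$ in $L^1$. Proposition 6 then bounds $\mathbb EZ_t^4$ for $T\le t\le\tau_0N$. Over this range, (14) and (15) show that $H_p(z_t)-Z_t^p\to0$ uniformly in $L^{4/p}$. For $p=1$, the fourth moment is $O(N^{-2+\delta})$, so a union bound gives
$$\max_{T\le t\le\tau_0N}|H_1(z_t)-Z_t|\to0\quad\text{in probability}.$$

Put $\mathcal M_\tau=\rho_1^{-t}H_1(z_t)$ with $t=\lfloor\tau N\rfloor$. By (13), for each fixed $\tau$ and $p\le4$, the variable $e^{-p(p-1)b\tau/2}\mathcal M_\tau^p$ differs from the martingale $\rho_p^{-t}H_p(z_t)$ by $o(1)$ in $L^{4/p}$. Therefore
$$\mathbb E(\mathcal M_{\tau+h}-\mathcal M_\tau)^4\to e^{6b\tau}\sum_{p=0}^4(-1)^p\binom4pe^{p(p-1)bh/2}=O(h^2).$$
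The last equality holds because the fourth difference of a quadratic vanishes.

Doob's $L^4$ inequality, applied on intervals of length $h$, shows that $\mathcal M$ is tight with continuous limits. In any limit, $\mathcal M_0=1$, and both $\mathcal M_\tau$ and $e^{-b\tau}\mathcal M_\tau^2$ are martingales. The quadratic variation of $\mathcal M$ is thus $b\int\mathcal M^2d\tau$. This identifies $\mathcal M_\tau$ as $\exp(\sqrt b\,\mathcal B_\tau-b\tau/2)$. Multiplying by $\rho_1^{\tau N}\to e^{(\Lambda+b/2)\tau}$ completes the proof. ∎

By (9), our initial law satisfies the hypotheses of Lemma 7, and $\max_{t\le T}|Z_t-1|\to0$ in probability. This proves Theorem 1(a).

### 3.2 The Infinite Horizon

Over infinite time the chain can visit states to which Lemma 7 does not apply. Call $z$ *typical* if $\Psi(z)\le N^{-1/2}Z^4$.

**Lemma 8.** *If $\sigma$ is large enough, then from every state with $u\ne0$, the state $z_{2T}$ is typical with probability at least $N^{-6\delta}$.*

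*Proof.* We first prove two one-step bounds with constants independent of $\sigma$.

Put $V=|u|^8+g^6\sum_iu_i^8$. Rosenthal's inequality and (10) give $\mathbb E|u^+|^8\le CV$. Separate each $d_j$ into its conditional mean, which is at most $C/g$, and its centered part. This gives
$$\mathbb E\sum_i(u_i^+)^8\le C\big(g^{-8}+g^8N\max_{ij}|W_{ij}|^8\big)|u|^8 .$$
Hence $PV\le CV$.

Next put $Z^\flat=N^{-1}\sum_{j\in S}u_j^2$, where $S=\{j:|y_j|\le1\}$. Condition on the coordinates of $x$ outside $S$. For $j\in S$, we have $\operatorname{Var}d_j\ge1/C$ and $\mathbb Ed_j^4\le Cg^2$. Thus
$$\mathbb E(u_i^+)^2\ge C^{-1}\sum_{j\in S}W_{ij}^2u_j^2,\qquad\mathbb E(u_i^+)^4\le Cg^2\big(\mathbb E(u_i^+)^2\big)^2.$$
For at least half the indices $i$ we have $|\mathbb Em_i^+|\le1$, and then $\mathbb P(|m_i^+|>2)\le C\varepsilon^4$. By Cauchy–Schwarz, this event carries at most a fraction $C/g$ of $\mathbb E(u_i^+)^2$. Off the event, $|y_i^+|\le1$ with conditional probability at least $1/C$. Summing over these indices and using regularity of the columns gives $PZ^\flat\ge Z^\flat/C$.

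Choose $k$ to be a small constant times $\ln N$, so that $C^k\le N^{\delta/2}$. Then take $\sigma$ large enough that $N^5\theta^k\le1/N$. Proposition 6 now yields
$$|H_4|\le N^\delta Z^4,\qquad H_1\ge N^{-\delta}Z^\flat-2Z/N. \tag{16}$$

By Lemma 5, the second bound in (9) holds from every initial state, with $2N^{-4}$ in place of $N^{-4}$. So with probability at least $1/2$, the vector $m_T=y_T-\xi_T'$ satisfies $\|m_T\|_\infty\le5\varepsilon\sqrt{\ln N}$. Condition on such an $m_T$ and on $u_T$, and normalize $Z_T=1$. For large $\sigma$, averaging over $\xi_T'$ gives $\mathbb EZ^\flat(z_T)\ge N^{-\delta}$.

By (16), $\mathbb EZ_{2T}\ge N^{-2\delta}/2$ and $\mathbb EZ_{2T}^4\le2N^\delta$. Paley–Zygmund gives $\mathbb P(Z_{2T}\ge N^{-2\delta}/4)\ge N^{-5\delta}$. By (14) and Markov's inequality, the probability that this event occurs while $z_{2T}$ is not typical is $O(N^{-3/2+10\delta})$. The lemma follows. ∎

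*Proof of Theorem 1(b).* The limit $\lambda(W)$ exists by the subadditive ergodic theorem, since the law of $y_0$ is absolutely continuous with respect to $\pi$. Because $u_0$ is an independent Gaussian vector, Borel–Cantelli gives $t^{-1}\ln Z_t\to2\lambda(W)$.

Divide time into blocks. A block begins at a typical state, normalized so that $Z_0=1$. It ends at the first multiple $\zeta$ of $T$ for which $Z_\zeta\notin(1/2,2)$ or $\zeta\ge N$. The block *fails* if $|Z_\zeta-Z_{\zeta-T}|>1/4$ or if $z_\zeta$ is not typical. By (14) and (15), the probability of failure is at most
$$C\Psi(z_0)+CN^{1/2}\sum_{T\le t\le N+T}\mathbb E\Psi(z_t)=O(N^{-1/2+\delta}).$$

After a failure, wait for a typical state before starting the next block. Call the waiting steps, and the last $T$ steps of the failed block, *lost*. By Lemma 8, the number of lost steps per block has geometric tails and conditional mean at most $N^{-1/2+8\delta}$.

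Let $R$ be the change in $\ln Z$ over the steps of a block that are not lost. Then $|R|\le\ln4$. Lemma 7 applies to every sequence of typical initial states. Optional stopping for its Brownian limit gives, uniformly over these states,
$$\mathbb ER=\Lambda\,\mathbb E\zeta/N+o(1),\qquad\liminf\mathbb E\zeta/N>0 .$$
By the strong law for martingales, the lost steps have long-run frequency $O(N^{-3/2+8\delta})$. The other steps contribute $(\Lambda+o(1))/N$ to the long-run growth of $\ln Z$.

Since $W$ is regular, any step changes $\ln Z$ by at most $C_\sigma(\ln N+\|x_t\|_\infty)$. Lost steps with $\|x_t\|_\infty\le\ln N$ therefore contribute $o(1/N)$. Under the stationary law, $\|x_t\|_\infty>\ln N$ has probability $O(N^{-4})$, by (9) and Lemma 5. Also $\|x_t\|_\infty\le\sqrt N+\|\xi_t\|_\infty$. By the ergodic theorem, these remaining steps contribute $O(N^{-2})$. Hence $2N\lambda(W)=\Lambda+o(1)$. ∎

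### 3.3 Random Walk Initialization for Recurrent Networks

As $\sigma\to\infty$, we have $\beta=O(1/\sigma)$ and $\kappa=O(1/\sigma^2)$, so $\gamma\to1$. We may therefore take $\sigma_0$ large enough that $\gamma>0$. The proposed initialization draws $W$, evaluates (2), and sets
$$g^2=g_c^2\left(1-\frac{\alpha/\gamma+L(W)}{N}\right). \tag{17}$$

**Corollary 9.** *For $\sigma\ge\sigma_0$ and the gain (17), $N\lambda(W)\to0$ in probability. For an independent standard Gaussian error $\delta_t$ at time $t=\lfloor\tau N\rfloor$, the conditional law of $\ln(|\delta_0|^2/|\delta_t|^2)$ given $W$ converges in probability to $\mathcal N(0,b\tau)$. For any fixed $c$, by contrast,*
$$2N\lambda(W)\ \Longrightarrow\ \mathcal N\Big(\alpha+\gamma c,\ \frac{2\gamma^2}{1-\mu^4}\Big).$$

*Proof.* The gain (17) gives $\Lambda=0$, and its $c$ is bounded in probability by Theorem 1(c). The claims follow from Theorem 1 and the equality in law noted in Section 2.1. ∎

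## 4 Discussion

The random walk of the gradient does not require independent weight matrices. In the strongly driven tanh network, the inputs supply enough randomness, and the walk has the same limiting variance as in the FFN. At order $1/N$, the fixed matrix affects the drift through the single number $L(W)$. The first correction in (17) is the feedforward Random Walk Initialization, and the second compensates for tying. If only the first is used, the walk is unbiased across networks, but each network retains its own drift of order $1/N$.

The main restriction is the strength of the input. We have not computed $\sigma_0$, and the proof requires it to be large, so that most units are saturated at any given step. Sections 2.2 and 2.3 hold for every $\sigma>0$. Strong drive is used for the loss of memory, for the return to typical states, and to ensure $\gamma>0$. We expect Theorem 1 to hold for all $\sigma>0$, but have not proved this.

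The inputs are also independent across units and time, and the back-propagated error is independent of the network. Finally, the results concern initialization. Whether training preserves an unbiased walk remains open.

## References

Alemohammad, S., Wang, Z., Balestriero, R., and Baraniuk, R. The recurrent neural tangent kernel. *ICLR*, 2021.

Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

Bengio, Y., Simard, P., and Frasconi, P. Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks*, 1994.

Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

Caesar, A. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

Chen, M., Pennington, J., and Schoenholz, S. Dynamical isometry and a mean field theory of RNNs. *ICML*, 2018.

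Clark, D. G. Lyapunov spectrum of random neural networks. arXiv:2610.12426, 2026.

Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.

Hochreiter, S. *Untersuchungen zu dynamischen neuronalen Netzen*. Diploma thesis, TU München, 1991.

Kogler, C., Schwarz, T., and Kittle, S. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949, 2026.

Mingo, J. and Speicher, R. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.

Molgedey, L., Schuchhardt, J., and Schuster, H. G. Suppressing chaos in neural networks by noise. *Phys. Rev. Lett.*, 1992.

Redelmeier, C. E. I. Real second-order freeness and the asymptotic real second-order freeness of several real matrix models. *IMRN*, 2014.

Rider, B. and Sinclair, C. Extremal laws for the real Ginibre ensemble. *Ann. Appl. Probab.*, 2014.

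Seleznova, M. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113, 2026.

Sussillo, D. and Abbott, L. F. Random walk initialization for training very deep feedforward networks. arXiv:1412.6558, 2014.

Wang, H. A. and Dai, W. P. Full Lyapunov spectra of random neural networks, Part I: Finite-time and asymptotic theory. arXiv:2610.14922, 2026.

Yang, G. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.
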